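# Convergence of a restarted DC bundle method to local minimizers of generic nonsmooth DC programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The DC bundle algorithm of Kanzow and Neder minimizes a difference $g-h$ of nonsmooth convex functions and leaves each convex subproblem at its first serious step. We show that this rule can make saddle points attractive. For every choice of the parameters, there is a quadratic problem on which the method converges to a nondegenerate saddle from all but an exponentially small fraction of the starting points. We then remove this defect by deterministic restarts, in which the argument of $h$ is shifted by vanishing amounts. Let $g$ and $h$ be arbitrary uniformly convex functions on $\mathbb{R}^n$. For almost every $a$, each bounded sequence that the restarted method generates for $g-h(\cdot+a)$ converges to a strong local minimizer of this function, R-linearly in the number of outer iterations. If one component is $C^2$, the same holds for almost every linear perturbation of $g-h$. The starting point and the subgradients are arbitrary, and neither semialgebraicity nor weak convexity is assumed. Once the shifts are small, every other critical point of such a problem is left after at most $n$ restarts.

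**Keywords** DC optimization · Bundle method · Local minimizers · Saddle points · Generic convergence

## 1 Introduction

We study the DC program

$$\min_{x\in\mathbb{R}^n}\ f(x):=g(x)-h(x), \tag{1.1}$$

whose components $g,h:\mathbb{R}^n\to\mathbb{R}$ are convex and need not be differentiable. At any given point, only their values and one subgradient of each are available. Adding $\frac\rho2\|\cdot\|^2$ to both components does not change $f$, so we take both to be uniformly convex.

The DC algorithm (DCA) linearizes $h$ and minimizes the resulting convex majorant of $f$ (see [15]). Its boosted version [2] adds a line search when $g$ is smooth. The DC bundle algorithm (DCBA) of Kanzow and Neder [12] allows both components to be nonsmooth and works on each majorant only until a bundle method makes its first serious step. Its accumulation points are *critical*, that is, they satisfy $\partial g(x)\cap\partial h(x)\ne\emptyset$. Such points need not be local minimizers, and much of the numerical study in [12] records how often the methods get past them. This raises the question whether steps as cheap as those of DCBA can be guaranteed to find a local minimizer.

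Several methods improve on criticality. The double bundle method [11] finds approximate Clarke stationary points if the subdifferentials are polytopes. Directionally stationary points are computed in [18] and, more recently, in [9, 10, 14]. These are first-order conditions, which every smooth saddle point satisfies.

The known results on saddle points need more structure. Randomly initialized gradient descent avoids strict saddles of $C^2$ functions [16]. Davis and Drusvyatskiy [6] prove a counterpart for damped proximal methods, which gives convergence to local minimizers for almost every linear perturbation of a semialgebraic weakly convex function. Randomly perturbed inexact proximal methods are treated in [5], and subgradient methods with noise in [4, 7]. These works require weak convexity or Clarke regularity, which general DC functions lack. They also rely on smooth structure around the saddle, typically supplied by semialgebraicity or definability.

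We obtain the following results for uniformly convex components.

1. DCBA does not avoid saddle points, even on quadratic problems where DCA does. In dimension $n$, a nondegenerate saddle can attract all but a fraction $e^{-\Omega(n)}$ of the starting points (Theorem 4.1).

2. A deterministic restart scheme repairs this without changing DCBA itself. If its iterates are bounded and have a nondegenerate accumulation point, then they converge R-linearly to that point, and it is a strong local minimizer (Theorem 3.7). For almost every $a$, all critical points of $g-h(\cdot+a)$ are nondegenerate. If one component is $C^2$, this also holds for almost every linear perturbation of $f$ (Proposition 3.3).

3. Once the shifts used by the scheme are small, it leaves a nondegenerate critical point that is not a local minimizer after at most $n$ restarts. With a random first direction, $O(\sqrt\kappa\,\ln(2\kappa n/t))$ restarts suffice with probability at least $1-t$, where $\kappa$ is a local condition number (Theorem 3.10).

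The bounds in the third item distinguish the scheme from a search over additional trial points. At the saddle of Theorem 4.1, for instance, only an exponentially small fraction of all directions leads downhill.

The idea is to learn from a method that is trapped. If DCBA stays near a critical point after $h$ has been shifted by a small vector, then the change in the returned subgradient approximates the product of that vector with the inverse Hessian of the dual function. Since DCBA only moves downhill, this inverse Hessian has positive curvature along the shift. We choose each new shift orthogonal to the previous changes, which makes the shifts conjugate. Staying for $n$ shifts is then possible only if the Hessian is positive definite.

Several ingredients are classical. The dual function is that of Toland [22], and the use of Sard's theorem for generic optimality conditions goes back to [21]. Powell [19] builds conjugate directions from the results of successive minimizations. Krylov methods for detecting negative curvature are analyzed in [13, 17], and a reduction from second-order to first-order stationarity for smooth functions is given in [1].

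Section 2 collects the duality facts and the properties of DCBA that we use. The restarted method and its convergence theory are in Sect. 3. Section 4 shows what can happen without restarts, and Sect. 5 discusses the limits of the results.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and "almost every" refers to Lebesgue measure.

### 2.1 Tools from convex analysis and DC duality

The following assumption is in force in the whole paper.

**Assumption 2.1** Both $g$ and $h$ are uniformly convex with modulus $\rho>0$, that is, $g-\frac\rho2\|\cdot\|^2$ and $h-\frac\rho2\|\cdot\|^2$ are convex.

The conjugates $g^*$ and $h^*$ are then finite and differentiable, with $\frac1\rho$-Lipschitz gradients. Moreover, $s\in\partial g(x)$ is equivalent to $x=\nabla g^*(s)$, and likewise for $h$. The maps $\partial g$ and $\partial h$ are locally bounded and have closed graphs (see [20] for these facts). Define the *dual function*

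$$\psi:=h^*-g^*.$$

Then $s\in\partial g(x)\cap\partial h(x)$ holds if and only if $\nabla\psi(s)=0$ and $x=\nabla h^*(s)$. We call $x^*$ a *strong local minimizer* of $f$ if $f(x)\ge f(x^*)+\alpha\|x-x^*\|^2$ for some $\alpha>0$ and all $x$ near $x^*$.

For a *shift* $a\in\mathbb{R}^n$, let

$$f_a(x):=g(x)-h(x+a).$$

We also use the gap

$$\Gamma(x,s):=g(x)+g^*(s)-s^Tx\ \ge 0,$$

which is the amount by which $x$ fails to minimize $z\mapsto g(z)-s^Tz$.

**Lemma 2.2** *Let $s\in\partial h(x+a)$. Then*

(a) $f_a(x)=\psi(s)-a^Ts+\Gamma(x,s)$,

(b) $\|\nabla\psi(s)-a\|^2\le\frac2\rho\,\Gamma(x,s)$,

(c) $f_{a'}(x)\le f_a(x)-s^T(a'-a)-\frac\rho2\|a'-a\|^2$ *for all $a'\in\mathbb{R}^n$.*

*Proof* Part (a) follows from $h(x+a)=s^T(x+a)-h^*(s)$. Since $x+a=\nabla h^*(s)$, we have $\nabla\psi(s)-a=x-\nabla g^*(s)$. The point $\nabla g^*(s)$ minimizes the uniformly convex function $z\mapsto g(z)-s^Tz$, which gives (b). Part (c) is the subgradient inequality for the uniformly convex function $h$. □

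We need Rademacher's theorem and a consequence of the area formula (see [8, Chaps. 2 and 3]).

**Theorem 2.3** *A locally Lipschitz map $T:\mathbb{R}^n\to\mathbb{R}^n$ is differentiable almost everywhere and maps null sets to null sets. It also maps the set of points at which $T'$ exists and is singular to a null set.*

Finally, if $w$ is uniformly distributed on the unit sphere of $\mathbb{R}^n$ and $t\in(0,1)$, then

$$\mathbb{P}(w_1\ge t)\le e^{-nt^2/2},\qquad \mathbb{P}\big(|w_1|<t/\sqrt n\big)\le t. \tag{2.1}$$

The first estimate is [3, Lemma 2.2]. The second is elementary for $n\le2$, and for $n\ge3$ it holds because the density of $w_1$ is at most $\sqrt{n/(2\pi)}$.

### 2.2 The DC bundle algorithm

We state [12, Algorithm 3.1] for the function $f_a$, together with the stopping test (3.4) of that paper. The parameters $\beta,m\in(0,1)$ and $\mu\in(0,m]$ are fixed. The input consists of a shift $a$, a starting point $x$ and a tolerance $\delta\ge0$.

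**Algorithm 2.4** (DCBA$(a,x,\delta)$)

(S.1) Choose $s\in\partial h(x+a)$ and put $\phi(z):=g(z)-s^Tz$. Start a new bundle with a single pair $(\xi^0,\alpha_0)$, where $\xi^0\in\partial\phi(x)$ and $\alpha_0:=0$.

(S.2) Let $\lambda$ minimize $\frac12\|\sum_i\lambda_i\xi^i\|^2+\sum_i\lambda_i\alpha_i$ over the unit simplex. Put
$$d:=-\sum_i\lambda_i\xi^i,\qquad \epsilon:=\sum_i\lambda_i\alpha_i,\qquad \zeta:=-\|d\|^2-\epsilon.$$

(S.3) If $|\zeta|<\delta$ or $\zeta=0$, return $(x,s)$.

(S.4) (Null step) If $\phi(x+d)>\phi(x)+m\zeta$, delete the pairs with $\lambda_i=0$, add a pair $(\xi,\alpha)$ with $\xi\in\partial\phi(x+d)$ and $\alpha:=\phi(x)-\phi(x+d)+\xi^Td$, and go to (S.2).

(S.5) (Serious step) Choose $\bar\tau\ge1$. Let $\tau$ be the largest element of $\{\bar\tau\beta^i\mid i\in\mathbb{N}_0\}\cup\{1\}$ with $f_a(x+\tau d)\le f_a(x)+\mu\tau^2\zeta$. Replace $x$ by $x^+:=x+\tau d$ and go to (S.1).

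An *outer iteration* begins at (S.1). It is *serious* if it ends at (S.5) and *terminal* if it ends at (S.3). We take three facts from [12]:

- In (S.2), $\epsilon\geq 0$ and $\phi(z)\ge\phi(x)-d^T(z-x)-\epsilon$ for all $z$ [12, (2.8)].
- The stepsize $1$ passes the test in (S.5), so $\tau\ge1$ [12, Lemma 3.4].
- If $\delta>0$, each outer iteration has finitely many null steps [12, proof of Theorem 3.7].

**Lemma 2.5** *Let $c:=2\max\{1,1/\rho\}$. At the end of every outer iteration, $\Gamma(x,s)\le c|\zeta|$. If the iteration is serious, then also*

$$f_a(x)-f_a(x^+)\ \ge\ \mu\max\big\{|\zeta|,\ \delta,\ \|x^+-x\|^2\big\}.$$

*Proof* Let $z$ minimize $\phi$, and write $\Gamma=\Gamma(x,s)=\phi(x)-\phi(z)$. Then $\|z-x\|^2\le2\Gamma/\rho$, and the first fact gives

$$\Gamma\le\|d\|\sqrt{2\Gamma/\rho}+\epsilon\le\tfrac12\Gamma+\tfrac1\rho\|d\|^2+\epsilon.$$

This proves the first claim. The second follows from the test in (S.5), because $\tau\ge1$, $|\zeta|\ge\delta$ and $|\zeta|\ge\|d\|^2$. □

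## 3 A restarted bundle method for DC optimization

Section 3.1 describes the critical points of a generic DC program. Section 3.2 presents the method and proves its convergence, and Sect. 3.3 bounds the number of restarts spent at a saddle point.

### 3.1 Nondegenerate critical points

**Definition 3.1** A critical point $x^*$ of (1.1) is *nondegenerate* if there is an $s^*\in\partial g(x^*)\cap\partial h(x^*)$ at which $\nabla\psi$ is differentiable with a nonsingular Jacobian $M$. We then write

$$K:=\|M^{-1}\|,\qquad \kappa:=K/\rho.$$

Differentiability is required at the single point $s^*$ only, and both $g$ and $h$ may have kinks at $x^*$. If $g$ and $h$ are $C^2$, with Hessians $G$ and $H$ at $x^*$, then $M=H^{-1}(G-H)G^{-1}$. In this case the definition says that $\nabla^2f(x^*)$ is nonsingular.

As a second derivative, $M$ is symmetric. Both $\nabla g^*$ and $\nabla h^*$ are monotone and $\frac1\rho$-Lipschitz, so $|e^TMe|\le\|e\|^2/\rho$ for all $e$. Hence the eigenvalues of $M^{-1}$ have absolute values in $[\rho,K]$, and $\kappa\ge1$.

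**Lemma 3.2** *Let $x^*$ be a nondegenerate critical point.*

(a) *We have $\partial g(x^*)\cap\partial h(x^*)=\{s^*\}$, and $x^*$ is an isolated critical point.*

(b) *If $M$ is positive definite, then $x^*$ is a strong local minimizer of $f$. Otherwise, $x^*$ is not a local minimizer.*

*Proof* (a) Since $M$ is nonsingular, $s^*$ is an isolated zero of $\nabla\psi$. The set $\partial g(x^*)\cap\partial h(x^*)$ is convex and consists of zeros of $\nabla\psi$, so it equals $\{s^*\}$. Let $x^i\to x^*$ be critical points and $s^i\in\partial g(x^i)\cap\partial h(x^i)$. Local boundedness and closedness give $s^i\to s^*$. Thus $s^i=s^*$ and $x^i=\nabla h^*(s^*)=x^*$ for large $i$.

(b) Let $M$ be positive definite. Take any $s\in\partial h(x^*)$ and put $e:=s-s^*$. For $t\in(0,1]$ we have $\nabla h^*(s^*+te)=x^*=\nabla g^*(s^*)$, so

$$e^T\nabla\psi(s^*+te)=-e^T\big(\nabla g^*(s^*+te)-\nabla g^*(s^*)\big)\le0.$$

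Dividing by $t$ and letting $t\downarrow0$ gives $e^TMe\le0$, hence $e=0$. Therefore $\partial h(x^*)=\{s^*\}$, and every $s\in\partial h(x)$ is close to $s^*$ when $x$ is close to $x^*$. For such $x$ and $s$, Lemma 2.2(a) and Taylor's formula yield

$$f(x)\ge\psi(s)\ge\psi(s^*)+\frac{1}{4K}\|s-s^*\|^2\ge f(x^*)+\frac{\rho^2}{4K}\|x-x^*\|^2.$$

If $M$ is not positive definite, there is an $e$ with $e^TMe<0$. Put $s_t:=s^*+te$ and $x_t:=\nabla g^*(s_t)$. Then $x_t\to x^*$ as $t\downarrow0$, and the Fenchel inequality for $h$ gives $f(x_t)\le\psi(s_t)<\psi(s^*)=f(x^*)$ for small $t>0$. □

Nondegeneracy is generic for every pair of components.

**Proposition 3.3** (a) *For almost every $a\in\mathbb{R}^n$, all critical points of the DC program with components $g$ and $h(\cdot+a)$ are nondegenerate.*

(b) *Let $g$ or $h$ be $C^2$. For almost every $v\in\mathbb{R}^n$, all critical points of the DC program with components $x\mapsto g(x)-v^Tx$ and $h$ are nondegenerate.*

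*Proof* (a) The dual function of the shifted program has gradient $\nabla\psi-a$. Let $Z$ be the set of points at which $\nabla\psi$ is not differentiable or has a singular Jacobian. By Theorem 2.3, $\nabla\psi(Z)$ is a null set. Every $a\notin\nabla\psi(Z)$ has the required property.

(b) The dual function now has gradient $s\mapsto\nabla h^*(s)-\nabla g^*(s+v)$. Suppose first that $h$ is $C^2$, so that $\nabla h^*$ is $C^1$. A point $s$ is a zero of the dual gradient if and only if $T(s+v)=v$, where

$$T(z):=z-\nabla h(\nabla g^*(z))$$

is locally Lipschitz. Let $Z$ be the set of points at which $\nabla g^*$ is not differentiable or $T'$ is singular. Then $T(Z)$ is a null set. For $v\notin T(Z)$, the dual gradient has at each zero $s$ the nonsingular Jacobian

$$H^{-1}-\nabla^2g^*(s+v)=H^{-1}T'(s+v),\qquad H:=\nabla^2h(\nabla h^*(s)).$$

If $g$ is $C^2$, argue in the same way with $T(s):=\nabla g(\nabla h^*(s))-s$ and the differentiability points of $\nabla h^*$. The zeros are the solutions of $T(s)=v$, and the Jacobian there is $G^{-1}T'(s)$ with $G:=\nabla^2g(\nabla h^*(s))$. □

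### 3.2 Algorithm and convergence properties

The method proceeds in cycles. Each cycle calls DCBA once for $f$ and then restarts it $n$ times with small shifts. The conjugate functions are used only in the analysis and are never evaluated.

**Algorithm 3.4** (DCBA with conjugate restarts)

(S.0) Choose $x\in\mathbb{R}^n$ and $r_0>0$, and set $j:=1$.

(S.1) Set $r_j:=2^{-j^2}r_0$, $\delta_j:=r_j^2/\sqrt j$ and $a^{j,0}:=0$. Choose any unit vector $w^j$. Compute
$$(\hat x^{j,0},\hat s^{j,0}):=\mathrm{DCBA}(0,x,\delta_j).$$

(S.2) For $k=1,\dots,n$, do the following. Project $w^j$ onto the orthogonal complement of $y^{j,1},\dots,y^{j,k-1}$, and let $u^{j,k}$ be the normalized projection. If the projection is zero, take any unit vector of the complement. Set
$$a^{j,k}:=a^{j,k-1}+r_ju^{j,k},\qquad(\hat x^{j,k},\hat s^{j,k}):=\mathrm{DCBA}(a^{j,k},\hat x^{j,k-1},\delta_j),\qquad y^{j,k}:=\hat s^{j,k}-\hat s^{j,k-1}.$$

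(S.3) Set $x:=\hat x^{j,n}$, $j\leftarrow j+1$, and go to (S.1).

We number the outer iterations of all calls consecutively by $l$. Their points, subgradients, shifts and final values of $\zeta$ are denoted by $x^l$, $s^l$, $a^l$ and $\zeta_l$, and we put $\Gamma_l:=\Gamma(x^l,s^l)$. A serious iteration changes the point and keeps the shift, whereas a terminal iteration keeps the point. In cycle $j$ we have $\|a^l\|\le nr_j$, and

$$\sum_l\|a^{l+1}-a^l\|\le2n\sum_jr_j<\infty. \tag{3.1}$$

We first check that the restarts preserve the basic convergence property of DCBA.

**Lemma 3.5** *Let $\{x^l\}$ be bounded. Then every call of DCBA terminates, $x^{l+1}-x^l\to0$, and $\nabla\psi(s^l)\to0$. Every accumulation point $(x^*,s^*)$ of the bounded sequence $\{(x^l,s^l)\}$ satisfies $s^*\in\partial g(x^*)\cap\partial h(x^*)$.*

*Proof* The shifts are bounded, hence so are $\{s^l\}$ and the values $F_l:=f_{a^l}(x^l)$. A serious iteration in cycle $j$ decreases $F_l$ by at least $\mu\delta_j$, so every call terminates. In particular, $a^l\to0$.

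By Lemma 2.2(c), a terminal iteration increases $F_l$ by at most $\|s^l\|\|a^{l+1}-a^l\|$. These increases are summable by (3.1). Hence the decreases in the serious iterations are summable as well. Lemma 2.5 and $\delta_j\to0$ now give $\zeta_l\to0$, $x^{l+1}-x^l\to0$ and $\Gamma_l\to0$. Thus $\nabla\psi(s^l)\to0$ by Lemma 2.2(b). The last claim follows from $x^l+a^l=\nabla h^*(s^l)$. □

The next lemma shows what a cycle reveals if it stays near a nondegenerate critical point. We fix a cycle and omit the index $j$.

**Lemma 3.6** *Let $x^*$ be a nondegenerate critical point, and let $B$ be a ball centered at $s^*$ such that*

$$\|\nabla\psi(s)-M(s-s^*)\|\le\omega\|s-s^*\|\qquad\forall s\in B. \tag{3.2}$$

*Suppose that $\hat s^0,\dots,\hat s^p\in B$ for some $p\in\{1,\dots,n\}$, and that*

$$\theta:=\eta+4nK\omega\le\frac1{26n\kappa},\qquad\text{where }\ \eta:=\frac1r\sqrt{\frac{2c\delta}{\rho}}. \tag{3.3}$$

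*Then the matrix $U:=(u^1,\dots,u^p)$ satisfies*

$$U^TM^{-1}U\succeq\frac\rho2I,\qquad\text{and}\qquad\Big\|\frac{y^k}{r}-M^{-1}u^k\Big\|\le2K\theta\quad(k=1,\dots,p). \tag{3.4}$$

*In particular, $M$ is positive definite if $p=n$.*

*Proof* Write $N:=M^{-1}$, $\sigma^k:=\hat s^k-s^*$ and $e^k:=M\sigma^k-a^k$. Lemmas 2.5 and 2.2(b) give

$$\Gamma(\hat x^k,\hat s^k)\le c\delta=\tfrac\rho2\eta^2r^2,\qquad\|\nabla\psi(\hat s^k)-a^k\|\le\eta r.$$

Hence $\|e^k\|\le\eta r+\omega\|\sigma^k\|$ by (3.2). Condition (3.3) implies $\eta\le1$ and $K\omega\le\frac12$. Since $\sigma^k=N(a^k+e^k)$, we get $\|\sigma^k\|\le2nKr+\frac12\|\sigma^k\|$. Therefore

$$\|\sigma^k\|\le4nKr,\qquad\|e^k\|\le\theta r\qquad(k=0,\dots,p). \tag{3.5}$$

The identity $y^k=N(ru^k+e^k-e^{k-1})$ now proves the second part of (3.4). As $u^k$ is orthogonal to $y^i$ for $i<k$, it follows that

$$|(u^k)^TNu^i|\le2K\theta\qquad(1\le i<k\le p). \tag{3.6}$$

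For the diagonal entries we use that DCBA is a descent method, so that $f_{a^k}(\hat x^k)\le f_{a^k}(\hat x^{k-1})$. Apply Lemma 2.2(a) to the left-hand side, and Lemma 2.2(c) and (a) to the right-hand side. This yields

$$\psi(\hat s^k)-(a^k)^T\sigma^k\ \le\ \psi(\hat s^{k-1})-(a^k)^T\sigma^{k-1}-\tfrac\rho2(1-\eta^2)r^2. \tag{3.7}$$

Integrating (3.2) along a segment and using (3.5), we obtain

$$\big|\psi(\hat s^i)-\psi(s^*)-\tfrac12(\sigma^i)^TM\sigma^i\big|\le\tfrac\omega2\|\sigma^i\|^2\le8\omega n^2K^2r^2\le2nK\theta r^2$$

for $i=0,\dots,p$. Furthermore,

$$\sigma^TM\sigma-2a^T\sigma=(M\sigma-a)^TN(M\sigma-a)-a^TNa$$

for all $\sigma$ and $a$, and $M\sigma^{k-1}-a^k=e^{k-1}-ru^k$. Inserting these relations into (3.7) and multiplying by two gives

$$(ru^k-e^{k-1})^TN(ru^k-e^{k-1})-(e^k)^TNe^k\ \ge\ \rho(1-\eta^2)r^2-8nK\theta r^2.$$

By (3.5) and $\theta\le1$, the left-hand side is at most $r^2\big((u^k)^TNu^k+4K\theta\big)$. Since $\rho\eta^2\le K\theta$, we conclude that

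$$(u^k)^TNu^k\ge\rho-(8n+5)K\theta. \tag{3.8}$$

By (3.6), (3.8) and Gershgorin's theorem, every eigenvalue of the symmetric matrix $U^TNU$ is at least

$$\rho-(10n+3)K\theta\ \ge\ \rho-13nK\theta\ \ge\ \rho/2.$$

If $p=n$, this forces $U$ to be nonsingular and $N$ to be positive definite. □

We can now prove the main result.

**Theorem 3.7** *Let Assumption 2.1 hold, and let $\{x^l\}$ be a bounded sequence generated by Algorithm 3.4. Then all its accumulation points are critical. If one of them, say $x^*$, is nondegenerate, then $x^*$ is a strong local minimizer of $f$, the whole sequence converges to $x^*$, and*

$$\limsup_{l\to\infty}\|x^l-x^*\|^{1/l}\le\sqrt q,\qquad q:=1-\frac{\mu}{c(1+2\kappa)}<1.$$

*Proof* Criticality follows from Lemma 3.5. Since $\{x^l\}$ is bounded and $x^{l+1}-x^l\to0$, the set of its accumulation points is connected. By Lemma 3.2(a), $x^*$ is isolated in this set. Hence $x^l\to x^*$, and Lemmas 3.5 and 3.2(a) give $s^l\to s^*$.

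For every $\omega>0$, condition (3.2) holds on some ball around $s^*$. This ball contains $\hat s^{j,0},\dots,\hat s^{j,n}$ for all large $j$. In cycle $j$ we have $\eta^2=2c/(\rho\sqrt j)$, which tends to zero. Thus Lemma 3.6 applies with $p=n$ for large $j$. It shows that $M$ is positive definite, so $x^*$ is a strong local minimizer by Lemma 3.2(b).

It remains to prove the rate. From now on $j$ is large, and the constants hidden in $O(\cdot)$ do not depend on $j$ or $l$. Since $M$ is positive definite, all $s$ near $s^*$ satisfy

$$\|s-s^*\|\le2K\|\nabla\psi(s)\|,\qquad0\le\psi(s)-\psi(s^*)\le K\|\nabla\psi(s)\|^2. \tag{3.9}$$

Define

$$E_l:=f_{a^l}(x^l)+(a^l)^Ts^*-f(x^*)=\Gamma_l+\psi(s^l)-\psi(s^*)-(a^l)^T(s^l-s^*),$$

where the equality is Lemma 2.2(a). Within one call, $E_l$ differs from $f_{a^l}(x^l)$ by a constant.

Let $l$ be a terminal iteration of cycle $j$. Then $\Gamma_l\le c\delta_j$ and $\|\nabla\psi(s^l)\|=O(r_j)$. By (3.9), $\|s^l-s^*\|=O(r_j)$ and $|E_l|=O(r_j^2)$. Lemma 2.2(c) shows that the next call starts with

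$$E_{l+1}\le E_l-(s^l-s^*)^T(a^{l+1}-a^l)=O(r_j^2).$$

Consequently, the total decrease of the objective is $O(r_{j-1}^2)$ in the first call of cycle $j$, and $O(r_j^2)$ in each of its $n$ restarts. By Lemma 2.5, the restarts of cycle $j$ together contain $O(r_j^2/\delta_j)=O(\sqrt j)$ outer iterations.

In the first call the shift is zero. There, (3.9) and Lemmas 2.2(b) and 2.5 give

$$0\le E_l\le(1+2\kappa)\Gamma_l\le c(1+2\kappa)|\zeta_l|.$$

Each serious iteration of this call therefore satisfies $E_{l+1}\le qE_l$ and $E_l\ge\mu\delta_j$. Since $r_{j-1}^2/\delta_j=4^{2j-1}\sqrt j$, the call has at most $4j\ln2/\ln(1/q)+O(\ln j)$ outer iterations. Summing over the cycles, we see that every iteration $l$ of cycle $j$ satisfies

$$l\le\frac{2\ln2}{\ln(1/q)}\,j^2+O(j^{3/2}). \tag{3.10}$$

For such an iteration, the bounds on the total decrease and the stopping test imply $|\zeta_l|=O(r_{j-1}^2)$. Lemmas 2.5 and 2.2(b) and (3.9) then give $\|s^l-s^*\|=O(r_{j-1})$. Since $x^l+a^l=\nabla h^*(s^l)$,

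$$\|x^l-x^*\|\le\|a^l\|+\tfrac1\rho\|s^l-s^*\|=O\big(2^{-(j-1)^2}\big).$$

Together with (3.10), this is the asserted rate. □

The number $q$ is the contraction factor that the proof obtains for DCBA without shifts. The restarts therefore do not worsen this asymptotic bound, and $n$ does not appear in it. Combining Theorem 3.7 with Proposition 3.3 gives the generic statement.

**Corollary 3.8** *Let Assumption 2.1 hold.*

(a) *For almost every $a$, each bounded sequence generated by Algorithm 3.4 for the components $g$ and $h(\cdot+a)$ converges R-linearly to a strong local minimizer of $f_a$.*

(b) *Let $g$ or $h$ be $C^2$. For almost every $v$, each bounded sequence generated for the components $x\mapsto g(x)-v^Tx$ and $h$ converges R-linearly to a strong local minimizer of $x\mapsto f(x)-v^Tx$.*

*The exceptional null sets depend only on $g$ and $h$.*

With a quadratic $h$, part (b) covers every finite weakly convex function. The boundedness assumption can be secured as follows.

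**Proposition 3.9** *Suppose that $\underline f(x):=g(x)-\max_{\|b\|\le R}h(x+b)$ is coercive for some $R>0$, and let $nr_0\le R$. Then $\{x^l\}$ is bounded.*

*Proof* All shifts satisfy $\|a^l\|\le nr_1\le R/2$. Put $D_l:=f_{a^l}(x^l)-\min\underline f\ge0$. The subgradient inequality for $h$ at $x^l+a^l$ gives

$$\tfrac R2\|s^l\|\le\max_{\|b\|\le R}h(x^l+b)-h(x^l+a^l)=f_{a^l}(x^l)-\underline f(x^l)\le D_l.$$

By Lemmas 2.2(c) and 2.5, $D_{l+1}\le\big(1+\frac2R\|a^{l+1}-a^l\|\big)D_l$. Hence $\{D_l\}$ is bounded by (3.1). The claim follows from $\underline f(x^l)\le f_{a^l}(x^l)$. □

### 3.3 Number of restarts spent at a saddle point

Lemma 3.6 shows that a single late cycle cannot stay near a nondegenerate critical point unless that point is a minimizer. The choice of the directions in (S.2) can make the escape much faster.

**Theorem 3.10** *Let $x^*$ be a nondegenerate critical point that is not a local minimizer. Let $P$ be the orthogonal projector onto the span of the eigenvectors of $M$ with negative eigenvalues. Fix $r_0>0$ and $\chi\in(0,1]$, and put*

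$$p:=\min\Big\{n,\ 1+\big\lceil\sqrt\kappa\,\ln(2\sqrt\kappa/\chi)\big\rceil\Big\}.$$

*There are a neighborhood $V$ of $x^*$ and an index $j_0$ such that, in every run of Algorithm 3.4 and every cycle $j\ge j_0$:*

(a) *the points $\hat x^{j,0},\dots,\hat x^{j,n}$ do not all lie in $V$;*

(b) *if $\|Pw^j\|\ge\chi$, the points $\hat x^{j,0},\dots,\hat x^{j,p}$ do not all lie in $V$.*

*Proof* Suppose that one of the claims fails. Then there is a sequence of cycles, possibly from different runs, with $j\to\infty$, along which the points in question tend to $x^*$. The corresponding $\hat s^{j,k}$ are bounded. Their accumulation points belong to $\partial h(x^*)$ and are zeros of $\nabla\psi$, so $\hat s^{j,k}\to s^*$ by Lemma 3.2(a). Thus Lemma 3.6 applies with $\theta\to0$. In case (a), $M$ is positive definite, which contradicts Lemma 3.2(b).

In case (b), put $N:=M^{-1}$ and pass to a subsequence with $u^{j,k}\to\bar u^k$ for $k\le p$. Then $w:=\bar u^1$ is the limit of $w^j$, so $\|Pw\|\ge\chi$. By (3.4), the vectors $\bar u^1,\dots,\bar u^p$ are linearly independent, $N$ is positive definite on their span, and $y^{j,k}/r_j\to N\bar u^k$. We claim that

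$$\operatorname{span}\{\bar u^1,\dots,\bar u^k\}=\mathcal K_k:=\operatorname{span}\{w,Nw,\dots,N^{k-1}w\}\qquad(k\le p).$$

This is clear for $k=1$. Assume it for $k-1$, and note that $\mathcal K_k=\operatorname{span}\{w\}+N\mathcal K_{k-1}$.

If $w\in N\mathcal K_{k-1}$, then $\dim\mathcal K_k=k-1$, so $\mathcal K_{k-1}$ is invariant under $N$. It then contains $Pw\ne0$, because $P$ is a polynomial in $N$. This contradicts the positive definiteness of $N$ on $\mathcal K_{k-1}$.

Hence $w\notin N\mathcal K_{k-1}$. The vectors $y^{j,i}/r_j$, $i<k$, converge to a basis of $N\mathcal K_{k-1}$. Therefore $\bar u^k$ is the normalized projection of $w$ onto $(N\mathcal K_{k-1})^\perp$. It lies in $\mathcal K_k$, and the claim follows by counting dimensions.

Let $T_{p-1}$ be the Chebyshev polynomial of degree $p-1$, and put $z:=T_{p-1}(I-2N/K)\,w\in\mathcal K_p$. By (a), we may assume $p<n$. A positive eigenvalue $\lambda$ of $N$ satisfies $|T_{p-1}(1-2\lambda/K)|\le1$. A negative one satisfies $\lambda\le-\rho$, and so

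$$T_{p-1}\Big(1-\frac{2\lambda}{K}\Big)\ge T_{p-1}\Big(1+\frac2\kappa\Big)\ge\frac12\Big(1+\frac2{\sqrt\kappa}\Big)^{p-1}\ge\frac12e^{(p-1)/\sqrt\kappa}\ge\frac{\sqrt\kappa}\chi.$$

Thus $z\ne0$ and $z^TNz\le K-\rho\kappa\|Pw\|^2/\chi^2\le0$, a contradiction. □

If $w^j$ is drawn uniformly from the sphere, (2.1) shows that the hypothesis of (b) holds for $\chi=t/\sqrt n$ with probability at least $1-t$.

**Remark 3.11** A deterministic choice of the directions cannot guarantee escape with fewer than $n$ restarts. Run a cycle from the origin for $g=\|\cdot\|^2$ and $h=\frac12\|\cdot\|^2$. During the first $n-1$ restarts, all evaluation points lie in the span of the shifts, and the returned points have norm $O(nr_j)$. Let $e$ be a unit vector orthogonal to this span. Replacing $h(x)$ by $h(x)+(e^Tx)^2$ changes none of the values or gradients seen, but it turns the origin into a nondegenerate saddle.

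## 4 Behavior without restarts

We now show that Corollary 3.8 fails for DCBA itself, even with a random starting point. The cause is the null step, which can reverse a component of the search direction.

**Theorem 4.1** *Let $\beta,m\in(0,1)$ and $\mu\in(0,m]$. There is a $t>0$, depending only on $m$, with the following property. For every $n\ge2$, there are uniformly convex quadratic functions $g,h$ and a number $\nu>0$ with*

$$f(x)=\tfrac\nu2\big(\|x'\|^2-x_n^2\big),\qquad x=(x',x_n)\in\mathbb{R}^{n-1}\times\mathbb{R},$$

*such that the iterates of $\mathrm{DCBA}(0,x,0)$ converge to the saddle point $0$ whenever $|x_n|\le t\|x'\|$. This holds for all trial stepsizes $\bar\tau$. These starting points make up at least the fraction $1-2e^{-nt^2/4}$ of every ball centered at $0$.*

*Proof* Put

$$\gamma:=3(1-m),\qquad\lambda_0:=\min\Big\{1,\frac1{2\gamma}\Big\},\qquad\Lambda:=\frac3{\lambda_0},\qquad\nu:=\min\Big\{\frac\mu{12},\frac\gamma2\Big\}.$$

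Let $G:=\operatorname{diag}(\gamma,\dots,\gamma,\Lambda)$, $g(x):=\frac12x^TGx$ and $h:=g-f$. Both components are uniformly convex, and $G\succeq\gamma I$.

Consider an outer iteration at a point with $x'\ne0$, and let $b:=\nabla f(x)=\nu(x',-x_n)$. Then

$$\phi(x+d)-\phi(x)=b^Td+\tfrac12d^TGd.$$

The first direction is $-b$, with $\zeta=-\|b\|^2$. It gives a null step because $b^TGb>2(1-m)\|b\|^2$. The pair added to the bundle is $\big(b-Gb,\ \frac12b^TGb\big)$. In the second quadratic program, this pair receives the weight

$$\lambda=\min\Big\{1,\frac{b^TGb}{2\|Gb\|^2}\Big\}.$$

With $\pi_1:=1-\lambda\gamma$ and $\pi_2:=\lambda\Lambda-1$, we obtain

$$d=-b+\lambda Gb=-\nu(\pi_1x',\pi_2x_n),\qquad\zeta=-\|d\|^2-\tfrac\lambda2b^TGb.$$

Suppose first that $x_n=0$. Then $\lambda=\lambda_0$, $\pi_1=\max\{1-\gamma,\frac12\}$ and $\pi_2=2$. Moreover,

$$|\zeta|=\Big(\pi_1^2+\frac{1-\pi_1}2\Big)\|b\|^2\ge\tfrac12\|b\|^2.$$

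The difference $\phi(x+d)-\phi(x)-\zeta$ equals $\frac\gamma8\|b\|^2$ if $\gamma\ge\frac12$, and $\frac{\gamma^3}2\|b\|^2$ if $\gamma<\frac12$. In both cases it is at most $\frac38(1-m)\|b\|^2<(1-m)|\zeta|$. Hence the second step is serious, with strict inequality in the test.

The numbers $\pi_1,\pi_2$ and both sides of the test, divided by $\|b\|^2$, are continuous functions of $|x_n|/\|x'\|$. These functions depend only on $m$. So there is a $t\in(0,\frac1{12}]$ such that, whenever $|x_n|\le t\|x'\|$, the second step is serious and

$$\tfrac14\le\pi_1\le1\le\pi_2\le3.$$

For such $x$ we have $\|d\|\ge\|b\|/4$ and $|d_n|\le\|d'\|$, so $f(d)\ge0$. The accepted stepsize therefore satisfies

$$-\tau\|b\|\|d\|\le\tau b^Td+\tau^2f(d)=f(x+\tau d)-f(x)\le-\mu\tau^2\|d\|^2.$$

Thus $1\le\tau\le4/\mu$ and $\tau\nu\le\frac13$. The new point is $\big((1-\tau\nu\pi_1)x',\,(1-\tau\nu\pi_2)x_n\big)$, where

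$$0\le1-\tau\nu\pi_2\le1-\tau\nu\pi_1\le1-\tfrac\nu4.$$

It lies in the cone $\{|x_n|\le t\|x'\|\}$ again, and its norm is at most $(1-\frac\nu4)\|x\|$. This proves convergence. Every point outside the cone has $|x_n|>t\|x\|/\sqrt2$, so the last claim follows from (2.1). □

On the same problem, DCA multiplies $x_n$ by $1+\nu/\Lambda$ in every step and escapes unless $x_n=0$. Perturbing the problem does not help DCBA. A shift or a linear term only translates $f$ and adds a constant, while $G$ stays the same, so the cone moves with the saddle.

It is also inessential that $f$ is unbounded below. Adding $(\max\{\|x\|-3,0\})^3$ to $g$ makes $f$ coercive. For starting points in the unit ball, this term vanishes at all trial points of the bundle method. It only increases $f$, so the bound on $\tau$ remains valid.

When the components are nonsmooth, solving the subproblems exactly is no remedy either.

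**Example 4.2** (**Failure of DCA for an open set of shifts and starting points**) Let $n=2$, $g_0(x):=\frac12\|x\|^2$ and $h_0(x):=\frac12x^TH_0x$ with $H_0:=\operatorname{diag}(\frac12,2)$. The points $\bar x^k:=(2^{3-k},0)^T$ satisfy $\nabla h_0(\bar x^k)=\nabla g_0(\bar x^{k+1})=\bar x^{k+1}$. Define the positive definite matrices

$$H_1:=\begin{pmatrix}2&2\\2&3\end{pmatrix},\qquad H_2:=\begin{pmatrix}5&-8\\-8&13\end{pmatrix},\qquad G_2:=I,\qquad G_3:=\begin{pmatrix}4&-8\\-8&20\end{pmatrix},$$

and the uniformly convex functions

$$\begin{aligned}
g_1(x)&:=g_0(x)+\tfrac1{20}\|x-\bar x^1\|-\tfrac14\|x-\bar x^1\|^2,\\
g_k(x)&:=g_0(x)+\tfrac1{400}-\tfrac12(x-\bar x^k)^T\big(I-\tfrac1{100}G_k\big)(x-\bar x^k)&&(k=2,3),\\
h_k(x)&:=h_0(x)+\tfrac1{400}-\tfrac12(x-\bar x^k)^T\big(H_0-\tfrac1{100}H_k\big)(x-\bar x^k)&&(k=1,2).
\end{aligned}$$

Put $g:=\max\{g_0,\dots,g_3\}$ and $h:=\max\{h_0,h_1,h_2\}$. The matrices in the quadratic forms above are at least $\frac14I$. Hence a piece with index $k\ge1$ is active near $\bar x^k$ and inactive at distance more than $\frac15$ from $\bar x^k$.

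DCA for $f_a$ determines $x^{k+1}$ uniquely from $s^k\in\partial h(x^k+a)$ and $s^k\in\partial g(x^{k+1})$. Let $(x^0,a)$ be sufficiently close to $(\bar x^0,0)$. Then $s^0=H_0(x^0+a)$ lies in $\partial g(\bar x^1)$, the ball of radius $\frac1{20}$ around $\bar x^1$. Consequently,

$$x^1=\bar x^1,\qquad x^2=\bar x^2+H_1a,\qquad x^3=\bar x^3+G_3^{-1}H_2(H_1+I)a.$$

The second row of $G_3^{-1}H_2(H_1+I)$ is $(0,-2)$, so the second coordinate of $x^3$ is $-2a_2$. From then on only $g_0$ and $h_0$ are active, and $x^{k+1}=H_0(x^k+a)$. The second coordinate stays at $-2a_2$, and the first tends to $a_1$. At the limit $(a_1,-2a_2)^T$, the function $f_a$ is smooth with Hessian $\operatorname{diag}(\frac12,-1)$. Thus DCA converges to a nondegenerate saddle for an open set of pairs $(x^0,a)$.

## 5 Concluding remarks

Stopping at the first serious step preserves convergence to critical points, but it can make a saddle point attractive. Conjugate restarts exclude nondegenerate saddles. For arbitrary uniformly convex components and almost every shift, bounded iterates then converge linearly to a strong local minimizer. The convergence analysis uses DCBA only through its stopping test and Lemma 2.5. It therefore applies to any DC method with estimates of this form, including DCA.

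The results have three limits. First, they do not decide whether a degenerate accumulation point is a minimizer. The three nonoptimal critical points in [12, Sect. 4.2] are degenerate, for example. Second, Corollary 3.8 concerns the perturbed objective. Although $f_a\to f$ uniformly on bounded sets as $a\to0$, a shift can create shallow local minimizers near degenerate critical points of $f$. Third, the rate and the escape bounds are asymptotic. They count outer iterations and restarts, not null steps, and the cycle from which they apply depends on the problem. No numerical comparison has been made, and it remains to be seen how the radii and the cycle length are best adapted in large-scale computations.
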